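\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}{\bar\rho}
\newcommand{\be}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Short-Range Closures Cannot Resolve the Trailing Front\\ of a Multi-Stage M/M/s Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove lower bounds on the error of deterministic closures for a line of $N$ identical M/M/s queues, as $N\to\infty$. The line starts in equilibrium at a fixed load below capacity, with mean $\br$ and variance $\be$ per stage, and its input is switched off. We show that the trailing front has a Gaussian profile for every $s$. We then consider arbitrary closures whose distributional ansatz has bounded means and correlations of range $o(\sqrt N)$. Either in this experiment or when restarted from its own state, such a closure errs asymptotically by at least $\br/6$ in the mean of some stage. It likewise errs by at least $\frac13\sqrt{N(\be-\br)/2\pi}$ in the cumulative mean. These are one third of the errors of the fluid limit. The range $\sqrt N$ is sharp, and for mixtures of $m$ short-range laws the best cumulative error in these two tests has order $\sqrt N/m^2$.
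\end{abstract}

\section{Introduction}

Moment closures replace the Kolmogorov equations of a Markov chain by a small deterministic system. One postulates a family of distributions, called the ansatz, and evolves its parameters. For nonstationary queues, the families in use include negative binomial \cite{RO}, P\'olya \cite{Clark}, and corrected Gaussian laws \cite{MP}. Engblom and Pender \cite{EP} give error estimates for Poisson--Charlier expansions of a single birth--death queue.

Daneshvar, Barnard, Hauck, and Timofeyev \cite{DBHT} extend the negative binomial closure to a line of M/M/s queues, which models information passing through the stages of a processor. They show that their equations for the means $\rho_k$ and variances $\eta_k$ are well-posed and preserve the domain $D=\{0\le\rho\le\eta\}$. In their main experiment the input is switched on and later off. The closure agrees well with simulation, although the trailing front of the stochastic model is a little wider. It is natural to expect that a better ansatz, or more moments, would remove this discrepancy.

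In this paper, we show that no short-range ansatz can remove it on a long line. Well-posedness and invariance are the source of the difficulty. They imply that the state of the closure at any time is a legitimate initial condition, so one deterministic trajectory must describe two stochastic systems: the original line, and a line restarted from the ansatz. In the first, the mean profile is smooth because a sharp front sits at a random position. In the second, the same profile is an actual gradient of density, and it steepens into a sharp front. The main results are Theorem~\ref{th:front} (the shape of the front), Theorem~\ref{th:main} (the lower bound), and Theorem~\ref{th:mix} (mixtures).

The line is a totally asymmetric zero-range process, and the trailing front is a shock. For $s=1$, the Gaussian mixture at this shock is due to Wick \cite{Wick}. Corresponding results for the exclusion process are in \cite{DKPS,FF}, and shocks that perform exact random walks in special models are studied in \cite{BFKR}. The picture of a diffusing wall, which mean-field theory misses, is familiar in physics \cite{KSKS}, and the examples in Section~\ref{sec:ex} are based on it. For $s\ge2$, units overtake each other and their sojourn times are dependent \cite{Burke69}. We control overtaking with the exponential weight method of Davies \cite{Davies}, and combine this with the hydrodynamic limit of Rezakhanlou \cite{Rez}.

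To our knowledge, both the front theorem for $s\ge2$ and the lower bounds are new. The bounds do not restrict the number of variables, the regularity of the equations, or the way in which the stages are coupled. They hold at every fixed load strictly between zero and capacity.

The paper proceeds as follows. Section~\ref{sec:model} describes the model and determines its trailing front. Section~\ref{sec:closure} proves the lower bound, and Section~\ref{sec:mix} extends it to mixtures. Section~\ref{sec:ex} gives examples that establish sharpness, and Section~\ref{sec:concl} concludes. The Appendix contains a calculation used in Section~\ref{sec:model}.

\section{Model for a Draining Line}
\label{sec:model}

Let $\sigma_k(t)\in\N=\{0,1,\dots\}$ be the number of units at stage $k$. A unit moves from stage $k$ to stage $k+1$ at rate $v(\sigma_k)$, where
\[
v(x)=\min(x,s)/s .
\]
This is the model of \cite{DBHT} with threshold $\sigma_*=s$ and with time scaled so that the maximal rate is $1$. No stage is affected by those after it, so we may let $k$ run over all positive integers.

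For Poisson input of rate $a\in[0,1)$, the stationary law is the product of the laws $\pi_a(x)\propto a^x/\prod_{i=1}^xv(i)$, and the stationary output of each stage is Poisson of rate $a$ \cite{Burke56}. Let $L(a)$ be the mean of $\pi_a$; its variance is $aL'(a)$. The function $L$ is convex \cite{Grassmann}. It is also rational and nonlinear, and hence strictly convex. Its inverse $J$ is therefore smooth, increasing, and strictly concave, with $J(0)=0$ and $J'(0)=1/s$.

We fix $s\ge1$ and $\lambda\in(0,1)$, and set
\[
\br=L(\lambda),\qquad \be=\lambda L'(\lambda),\qquad \beta=\sqrt{\be-\br}>0,\qquad V=\lambda/\br .
\]
The \emph{draining line} starts with independent stages of law $\pi_\lambda$ and has no input. The \emph{content} of its first $k$ stages is $Z_k(t)=\sigma_1(t)+\dots+\sigma_k(t)$. We write $o_P$ and $O_P$ for orders in probability.

\subsection{Preliminary Background Results}

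We give each stage a Poisson clock of rate $1$ whose rings carry independent uniform marks $U\in(0,1)$. A ring at stage $k$ moves a unit if $U\le v(\sigma_k)$. All lines are run with the same clocks. Since $v$ is nondecreasing, the stagewise order $\sigma\le\sigma'$ is preserved whenever every arrival to $\sigma$ is also an arrival to $\sigma'$.

A \emph{height function} is a nondecreasing integer sequence $(Z_k)_{k\in\Z}$. It evolves by the rule
\begin{equation}\label{eq:update}
Z_k\mapsto Z_k-\mathbf 1\{U\le v(Z_k-Z_{k-1})\}.
\end{equation}
The contents of a line without input are an example, with $Z_k=0$ for $k\le0$.

\begin{lemma}\label{lem:compare}
For each $k$ and $t$ there is a Poisson variable $\Pi$ of mean $t$, determined by the clocks, with the following property. If two height functions satisfy $Z_j(0)\le Z'_j(0)$ for $k-\Pi\le j\le k$, then $Z_k(t)\le Z_k'(t)$.
\end{lemma}
\begin{proof}
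The right side of \eqref{eq:update} is nondecreasing in both $Z_{k-1}$ and $Z_k$. Going backward in time from $(k,t)$, the leftmost index on which $Z_k(t)$ can depend drops by one when its own clock rings. This happens at rate $1$.
\end{proof}

Fix $K\ge\br$, and let $\cL$ be the set of Lipschitz functions on $\R$ with $0\le z'\le K$. The Lax--Hopf semigroup on $\cL$ is
\begin{equation}\label{eq:LH}
S_\tau z(x)=\max_{q\in\R}\{z(x-q\tau)-\tau J^*(q)\},\qquad J^*(q)=\max_{0\le u\le K}\{J(u)-qu\}.
\end{equation}
Its derivative in $x$ is the entropy solution of $u_\tau+J(u)_x=0$ \cite{Lax}. The first maximum is attained at some $q\in[0,1]$, so
\[
|S_\tau z(x)-S_\tau\tilde z(x)|\le\max_{[x-\tau,x]}|z-\tilde z|.
\]
The map $S_\tau$ preserves order, convexity, and bounds on slopes. It commutes with maxima and with the addition of constants, and it sends $ux$ to $ux-\tau J(u)$. In integrated form, the hydrodynamic limit for zero-range processes reads as follows.

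\begin{theorem}[Rezakhanlou \cite{Rez}]\label{th:rez}
Let $u_0:\R\to[0,K]$ be continuous with compact support, and let $z(x)=\int_{-\infty}^xu_0$. Start the process on $\Z$ with independent occupancies $\sigma_k$ of law $\pi_{J(u_0(k/n))}$. Then $n^{-1}\sum_{k\le nx}\sigma_k(n\tau)\to S_\tau z(x)$ in probability as $n\to\infty$, for all $x\in\R$ and $\tau\ge0$.
\end{theorem}

We need the following standard extension to other initial laws.

\begin{lemma}\label{lem:hydro}
Let $z\in\cL$. Consider a sequence of initial height functions, independent of the clocks, and integers $k_0$ such that $n^{-1}Z_{k_0+\lfloor nx\rfloor}(0)\to z(x)$ in probability for every $x$. Then, for every $\tau\ge0$,
\[
n^{-1}Z_{k_0+\lfloor nx\rfloor}(n\tau)\to S_\tau z(x)
\]
in probability, locally uniformly in $x$. If the initial convergence holds in $L^2$, then the expectations converge as well.
\end{lemma}
\begin{proof}
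Height functions are monotone, so pointwise convergence to a continuous limit is locally uniform. On $[x-2\tau-1,x]$, approximate $z$ within $\eps$ by a constant plus the primitive of a function $u_0$ as in Theorem~\ref{th:rez}. Compare the two processes in both directions by Lemma~\ref{lem:compare}, and let $\eps\to0$. For the last assertion, $Z_k(0)-Z_k(n\tau)$ lies between $0$ and a Poisson variable of mean $n\tau$, which gives uniform integrability.
\end{proof}

\subsection{Analysis of the Markov Chain}

Let $\omega$ be the stationary line with the same initial state and clocks as the draining line $\sigma$, and let $A(t)$ count its arrivals. Then $\sigma\le\omega$. Define
\begin{equation}\label{eq:Y}
Y_k(t)=\sum_{j=1}^k\omega_j(t)-A(t),\qquad\text{so that}\qquad
\bE Y_k(t)=\br k-\lambda t,\quad \Var Y_k(t)\le2(\be k+\lambda t).
\end{equation}
Equivalently, $Y_k(t)$ is $Z_k(0)$ minus the number of departures from stage $k$ in $\omega$. Without overtaking we would have $Z_k=Y_k^+$. The next lemma bounds the effect of overtaking.

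\begin{lemma}\label{lem:overtake}
We have $Z_k(t)\ge Y_k(t)^+$. There are $C,\theta_0>0$, depending only on $s$, such that
\[
\bE\big[Z_k(t)-Y_k(t)^+\big]\le C\sqrt k\;\bE\exp\big(-\theta_0|Y_k(t)|/\sqrt k\big).
\]
\end{lemma}
\begin{proof}
Every move in $\sigma$ is also a move in $\omega$, which gives the first assertion.

Regard each of the first $k$ stages of $\omega$ as a first-come, first-served queue with $s$ servers. Call a unit \emph{old} if it is present at time $0$, and \emph{new} otherwise. At a ring, list the units in service with the old ones first, and move the $\lceil sU\rceil$-th if it exists. Let $\tilde\sigma_j$ count the old units at stage $j$, and let $\tilde Z_j$ be the partial sums. An old unit moves only if $U\le v(\tilde\sigma_j)$. If $Z_j=\tilde Z_j$ and $Z_{j-1}\le\tilde Z_{j-1}$, then $\sigma_j\ge\tilde\sigma_j$, so $Z_j$ decreases whenever $\tilde Z_j$ does. Hence $Z_k(t)\le\tilde Z_k(t)$.

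Rank the units from front to back. Initially the old units have ranks $1-Z_k(0),\dots,0$, and the new units receive ranks $1,2,\dots$ on arrival. Condition on the whole trajectory of the occupancies $\omega$. Each departing unit is then uniform among those in service. We may therefore describe the departure of rank $i$ from stage $j$ as follows: the units of ranks $i,\dots,i+m-1$ are shuffled uniformly, and the one that receives rank $i$ leaves. Here $m=\min(\omega_j,s)$ is determined by the conditioning.

A shuffle at a later stage involves only ranks that have already left stage $j$, so it commutes with all subsequent shuffles at stage $j$. Thus we may perform all shuffles of stage $1$, then all those of stage $2$, and so on. Let $f_j(i)$ be the conditional probability that rank $i$ is old after $j$ such sweeps, with $f_j(i)=1$ for unused ranks $i\le-Z_k(0)$. Then $f_0=\mathbf 1_{\{i\le0\}}$, and $f_j$ is obtained from $f_{j-1}$ by a sweep of local averages as in Proposition~\ref{prop:sweep} of the Appendix. The same is true of $1-f_j$.

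Take $\theta=\theta_0/\sqrt k$. Applying that proposition $k$ times, with $\theta$ and with $-\theta$, gives
\[
\sum_ie^{2\theta i}f_k(i)^2+\sum_ie^{-2\theta i}(1-f_k(i))^2\le C/\theta .
\]
By the Cauchy--Schwarz inequality, for every integer $y\ge0$,
\begin{equation}\label{eq:tails}
\sum_{i>y}f_k(i)+\sum_{i\le-y}(1-f_k(i))\le C\theta^{-1}e^{-\theta y}.
\end{equation}
Write $Y=Y_k(t)$. The ranks that have left stage $k$ by time $t$ are those at most $-Y$. If $Y\le0$, then $\tilde Z_k(t)$ is the number of old units with final rank greater than $|Y|$. If $Y>0$, then $\tilde Z_k(t)-Y$ is the number of new units with final rank at most $-Y$. In both cases, \eqref{eq:tails} with $y=|Y|$ bounds the conditional expectation of $\tilde Z_k(t)-Y^+$.
\end{proof}

Since $0\le\sigma\le\omega$, the sequence $Z_k$ is nondecreasing in $k$ and the sequence $Z_k-Y_k$ is nonincreasing. Lemma~\ref{lem:overtake}, \eqref{eq:Y}, and Chebyshev's inequality therefore give the following. For every $\eps>0$, all sufficiently large $R$, and then all large $t$,
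\begin{equation}\label{eq:far}
\bE\max_{k\le Vt-R\sqrt t}Z_k(t)+\bE\max_{k\ge Vt+R\sqrt t}\big(Z_k(t)-Y_k(t)\big)\le\eps^2\sqrt t .
\end{equation}
The next two lemmas treat the remaining stages.

\begin{lemma}\label{lem:clt}
If $t\to\infty$ and $k=Vt+O(\sqrt t)$, then $(Y_k(t)-\br k+\lambda t)/(\beta\sqrt{Vt})$ converges in law to a standard normal variable.
\end{lemma}
\begin{proof}
Let $t_1=t^{2/3}$. Let $Z'$ be the content of the line that equals $\omega$ until time $t_1$ and has no input afterward. By stationarity, Lemma~\ref{lem:overtake} applies to $Z'_k(t)$ with $Y'=Y_k(t)+A(t_1)$ in place of $Y_k(t)$. Since $Y_k(t)=O_P(\sqrt t)$, we have $Y'/\sqrt t\to\infty$ in probability. Hence
\[
Z_k'(t)=Y'+o_P(\sqrt t)=Y_k(t)+\lambda t_1+o_P(\sqrt t).
\]
Substitution in \eqref{eq:Y} yields
\[
\sum_{j=1}^k(\omega_j(t)-\br)=\big[Z'_k(t)-\lambda t_1-\br k+\lambda t\big]+\big[A(t)-A(t_1)-\lambda(t-t_1)\big]+o_P(\sqrt t).
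\]
The two brackets are independent. After division by $\sqrt t$, the left side is asymptotically normal with variance $V\be$, and the second bracket with variance $\lambda=V\br$. Dividing characteristic functions shows that the first bracket is asymptotically normal with variance $V\beta^2$.
\end{proof}

\begin{lemma}\label{lem:sharp}
If $t\to\infty$ and $k=Vt+O(\sqrt t)$, then $Z_k(t)=Y_k(t)^++o_P(\sqrt t)$.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and a large $R$ as in \eqref{eq:far}, and put $B=R+2\br R$. By strict concavity we can choose $\tau$ with
\begin{equation}\label{eq:tau}
\tau\big(J(\br/2)-\lambda/2\big)\ge B+R.
\end{equation}
Let $n=\lceil\sqrt t\,\rceil$, $t'=t-n\tau$, $k_0=\lfloor Vt'\rfloor$, and $G=Y_{k_0}(t')/n$. The stages of $\omega$ are independent at a fixed time, and the output of stage $k_0$ is Poisson. Thus, for $r\in\{0,\tau\}$ and locally uniformly in $x$,
\begin{equation}\label{eq:plane}
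n^{-1}Y_{k_0+\lfloor nx\rfloor}(t'+nr)=G+\br x-\lambda r+o_P(1).
\end{equation}

By \eqref{eq:Y}, we may assume that $R$ was chosen so that $\Pr[|G|>R]\le\eps$ for large $t$. By \eqref{eq:far} at time $t'$, both maxima there are at most $\eps n$ with probability at least $1-\eps$. Between the two ranges in \eqref{eq:far}, we bound $Z_j(t')$ by its value at the right end. With probability at least $1-2\eps-o(1)$, we obtain $|G|\le R$ and
\[
n^{-1}Z_{k_0+\lfloor nx\rfloor}(t')\le2\eps+\max\{0,\;G+\br x,\;B+\br x/2\}
\]
on any fixed bounded interval.

Round $G$ up to a multiple of $\eps$. This leaves finitely many deterministic upper profiles. Applying Lemmas~\ref{lem:compare} and \ref{lem:hydro} to each, with the clocks after time $t'$, we get
\[
n^{-1}Z_{k_0+\lfloor nx\rfloor}(t)\le4\eps+\max\{0,\;G+\br x-\lambda\tau,\;B+\br x/2-\tau J(\br/2)\}
\]
with the same bound on the probability. By \eqref{eq:tau}, the third entry is at most the average of the first two. Now \eqref{eq:plane} gives $Z_k(t)\le Y_k(t)^++5\eps n$ with probability at least $1-2\eps-o(1)$. The reverse inequality is in Lemma~\ref{lem:overtake}.
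\end{proof}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
g(\zeta)=\zeta\Phi(\zeta)+\phi(\zeta),\qquad \zeta_k(t)=\frac{\br k-\lambda t}{\beta\sqrt{Vt}} .
\]
Thus $g(\zeta)=\bE(\zeta-\xi)^+$ for a standard normal $\xi$. The function $g(\zeta)-\zeta^+$ is positive, vanishes at $\pm\infty$, and has maximum $g(0)=1/\sqrt{2\pi}$.

\begin{theorem}\label{th:front}
Fix $s\ge1$ and $0<\lambda<1$, and let $f:\N\to\R$ be nondecreasing with polynomial growth. As $t\to\infty$, the draining line satisfies, uniformly in $k\ge1$,
\begin{align}
\bE Z_k(t)&=\beta\sqrt{Vt}\;g(\zeta_k(t))+o(\sqrt t),\label{eq:content}\\
\bE f(\sigma_k(t))&=\Phi(\zeta_k(t))\,\pi_\lambda(f)+\big(1-\Phi(\zeta_k(t))\big)f(0)+o(1).\label{eq:marginal}
\end{align}
In particular, with $p=\Phi(\zeta_k(t))$, stage $k$ has mean $p\br+o(1)$ and variance $p\be+p(1-p)\br^2+o(1)$.
\end{theorem}
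\begin{proof}
The stages after the first form a draining line with extra input. Hence $\bE f(\sigma_k(t))$ is nondecreasing in $k$, and it lies between $f(0)$ and $\pi_\lambda(f)$. Together with \eqref{eq:far}, this reduces both claims to sequences along which $\zeta_k(t)$ has a finite limit $\zeta$.

By Lemmas~\ref{lem:clt} and \ref{lem:sharp}, $Z_k(t)/(\beta\sqrt{Vt})$ converges in law to $(\zeta-\xi)^+$. With $k_-=\lfloor Vt-R\sqrt t\rfloor$, we have $Z_k\le Z_{k_-}+\sum_{k_-<j\le k}\omega_j$. The first term has mean at most $\eps^2\sqrt t$, and the second is $O(\sqrt t)$ in $L^2$. This gives uniform integrability and proves \eqref{eq:content}.

For \eqref{eq:marginal}, we may assume that $f$ is bounded, since $\sigma_k\le\omega_k$. Let $k'=k+\lfloor\delta\sqrt t\rfloor$ and $I=(k,k']$. By Lemma~\ref{lem:sharp},
\[
\sum_{j\in I}(\omega_j-\sigma_j)=o_P(\sqrt t)\ \text{ on }\{Y_k>0\},\qquad
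\sum_{j\in I}\sigma_j=o_P(\sqrt t)\ \text{ on }\{Y_{k'}<0\}.
\]
The summands are nonnegative integers. So the average of $f(\sigma_j)$ over $I$ is $\pi_\lambda(f)+o_P(1)$ on the first event and $f(0)+o_P(1)$ on the second. These events are disjoint, and their probabilities tend to $\Phi(\zeta)$ and $1-\Phi(\zeta)-O(\delta)$. The same argument applies to a window on the left of $k$. By monotonicity, $\bE f(\sigma_k(t))$ lies between the two expected averages. Let $\delta\to0$.
\end{proof}

\section{Deterministic Closures}
\label{sec:closure}

\subsection{Closures and Their Errors}

\begin{definition}
A closure for the $N$-stage line without input consists of a set of states, a semigroup $(\Psi_t)_{t\ge0}$ of maps of that set into itself with $\Psi_0$ the identity, and an ansatz that assigns a law $\nu_y$ on $\N^N$ to each state $y$. In state $y$, it predicts the mean of stage $k$ to be $\rho_k(y)$, the mean of the $k$-th coordinate under $\nu_y$.
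\end{definition}

In \cite{DBHT}, the set of states is $D^N$ and $\nu_y$ is the product of the negative binomial marginals. Well-posedness and invariance of $D$ supply the semigroup.

Let $y_0$ be any state chosen to represent the line at the moment when the input stops. Set
\[
t_N=(N-N^{3/4})/V,\qquad y_N=\Psi_{t_N}y_0,\qquad \nu_N=\nu_{y_N}.
\]
At time $t_N$ the front is approaching the end of the line. The numbers $\rho_k(\Psi_ry_N)$ are the predictions for the draining line at time $t_N+r$. They are also the predictions at time $r$ for the line started from $\nu_N$, whose expectations we denote by $\bE_{\nu_N}$. We define
\begin{align*}
e_1&=\sup\big|\rho_k(\Psi_ry_N)-\bE\sigma_k(t_N+r)\big|,&
\cE_1&=\sup\Big|\sum_{j\le k}\rho_j(\Psi_ry_N)-\bE Z_k(t_N+r)\Big|,\\
e_2&=\sup\big|\rho_k(\Psi_ry_N)-\bE_{\nu_N}\sigma_k(r)\big|,&
\cE_2&=\sup\Big|\sum_{j\le k}\rho_j(\Psi_ry_N)-\bE_{\nu_N}Z_k(r)\Big|,
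\end{align*}
where the suprema are over $1\le k\le N$ and $0\le r\le N^{2/3}$. The closure and $y_0$ may depend arbitrarily on $N$, $s$, and $\lambda$.

\begin{definition}\label{def:short}
A sequence of laws $\nu_N$ on $\N^N$ is short-range if the means of all coordinates are bounded uniformly in $N$, and there are $\ell_N=o(\sqrt N)$ such that
\[
\Var_{\nu_N}\Big(\sum_{j\in I}\sigma_j\Big)\le\ell_N|I|\qquad\text{for every interval }I\subset\{1,\dots,N\}.
\]
\end{definition}

This holds when second moments are bounded and correlations vanish beyond a distance $o(\sqrt N)$. In particular, a closure with a product ansatz is short-range unless its errors in the means or variances of the draining line are already unbounded.

\begin{remark}
In \cite{DBHT} the line starts empty and receives input for a time $t_0$. For fixed $N$, it coalesces with the stationary line with probability tending to one as $t_0\to\infty$, and it is dominated by that line. Our bounds therefore also apply to this experiment, provided that $t_0=t_0(N)$ is large enough.
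\end{remark}

\subsection{Lower Bound for Short-Range Closures}

We first record how the semigroup \eqref{eq:LH} steepens a profile.

\begin{lemma}\label{lem:steep}
Let $z\in\cL$.
\begin{enumerate}
\item[(i)] Let $0\le a<b\le K$. If $z'\le a$ on $(-\infty,-R)$ and $z'\ge b$ on $(R,\infty)$, then for all large $\tau$ we have $(S_\tau z)'\notin(a,b)$ almost everywhere.
\item[(ii)] If $\limsup_{|x|\to\infty}(z(x)-\br x^+)\le E$, then $\limsup_{\tau\to\infty}S_\tau z(V\tau)\le E$.
\item[(iii)] Every locally uniform limit of $S_\tau z(V\tau+\cdot)-S_\tau z(V\tau)$ as $\tau\to\infty$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $J$ is strictly concave, $J^*$ is continuously differentiable. Its derivative is constant on each side of a compact interval, and so it has a modulus of continuity $\mu$. Given $x$ and $\tau$, let $q$ attain the first maximum in \eqref{eq:LH}, and put $y=x-q\tau$ and $u=-(J^*)'(q)$. For all $h\in\R$,
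\begin{align}
S_\tau z(x+h)&\ge S_\tau z(x)+uh-|h|\mu(|h|/\tau),\label{eq:below}\\
z(y+h)&\le z(y)+uh+|h|\mu(|h|/\tau).\label{eq:above}
\end{align}
The first follows by using $q+h/\tau$ at $x+h$, and the second by using $q-h/\tau$ at $x$. Inequality \eqref{eq:below} proves (iii). It also shows that $u=(S_\tau z)'(x)$ wherever the derivative exists.

For (i), suppose that $|y|\le R$. Adding \eqref{eq:above} for $h$ and $-h$ gives $(b-a)h-4KR\le2h\mu(h/\tau)$. This is false for a large fixed $h$ and all large $\tau$. Hence $|y|>R$. If $y<-R$, letting $h\uparrow0$ in \eqref{eq:above} gives $u\le a$. If $y>R$, letting $h\downarrow0$ gives $u\ge b$.

For (ii), given $\eps>0$ choose $B$ with $z(x)\le E+\eps+\max\{0,\br x,B+\br x/2\}$ for all $x$. Then
\[
S_\tau z(V\tau)\le E+\eps+\big(B+\tau\lambda/2-\tau J(\br/2)\big)^+,
\]
and the last term vanishes for large $\tau$.
\end{proof}

From now on, let $n=\lfloor\sqrt N\rfloor$, $k_N=\lfloor Vt_N\rfloor$, and
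\[
M(x,\tau)=\beta\, g\Big(\frac{\br x-\lambda\tau}{\beta}\Big).
\]
By Theorem~\ref{th:front}, locally uniformly in $(x,\tau)$,
\begin{equation}\label{eq:true}
n^{-1}\bE Z_{k_N+\lfloor nx\rfloor}(t_N+n\tau)\to M(x,\tau),\qquad
\bE\sigma_{k_N+\lfloor nx\rfloor}(t_N+n\tau)\to M_x(x,\tau).
\end{equation}
On this scale the true mean profile travels without changing shape.

\begin{theorem}\label{th:main}
Fix $s\ge1$ and $0<\lambda<1$. For every sequence of closures such that $\nu_N$ is short-range,
\begin{equation}\label{eq:main}
\liminf_{N\to\infty}\,(2e_1+e_2)\ge\frac{\br}2
\qquad\text{and}\qquad
\liminf_{N\to\infty}\frac{2\cE_1+\cE_2}{\sqrt N}\ge\sqrt{\frac{\be-\br}{2\pi}} .
\end{equation}
In particular, $\max(e_1,e_2)\ge\br/6-o(1)$ and $\max(\cE_1,\cE_2)\ge(\frac13-o(1))\sqrt{N(\be-\br)/2\pi}$.
\end{theorem}
\begin{proof}
Choose $K$ to bound the means under $\nu_N$. For either inequality, pass to a subsequence that attains the lower limit, which we may assume to be finite. By the Arzel\`a--Ascoli theorem we may also assume that
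\[
n^{-1}\bE_{\nu_N}\big[Z_{k_N+\lfloor nx\rfloor}(0)-Z_{k_N}(0)\big]\to z(x)\qquad\text{for some }z\in\cL .
\]
The variance of the scaled increment is $O(\ell_N/n)\to0$. Lemma~\ref{lem:hydro}, applied to the height function $Z-Z_{k_N}(0)$, gives
\begin{equation}\label{eq:restart}
n^{-1}\bE_{\nu_N}\big[Z_{k_N+\lfloor nx\rfloor}(n\tau)-Z_{k_N}(0)\big]\to S_\tau z(x).
\end{equation}
For fixed $(x,\tau)$ and large $N$, these stages and times lie in the range that defines the errors.

For the first inequality, let $e_i\to e_i^*$. We may assume that $e_1^*<\br/2$. Summing the stagewise errors over intervals and using \eqref{eq:true} and \eqref{eq:restart}, we find
\[
|z'-M_x(\cdot,0)|\le e_1^*,\qquad |(S_\tau z)'-M_x(\cdot,\tau)|\le e_1^*+e_2^*
\]
almost everywhere. By the first bound, Lemma~\ref{lem:steep}(i) applies with $a=e_1^*+\eps$ and $b=\br-e_1^*-\eps$ for small $\eps>0$. Thus, for large $\tau$, the derivative $(S_\tau z)'$ stays at distance at least $\br/2-e_1^*-\eps$ from $\br/2$. But $M_x(\cdot,\tau)$ is continuous and equals $\br/2$ at $x=V\tau$. The second bound now gives $e_1^*+e_2^*\ge\br/2-e_1^*-\eps$.

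For the second inequality, let $\cE_i/n\to\cE_i^*$. Then $n^{-1}\bE_{\nu_N}Z_{k_N}(0)$ is bounded. Pass to a subsequence along which it converges, and add its limit to $z$. We obtain
\[
|z-M(\cdot,0)|\le\cE_1^*,\qquad |S_\tau z-M(\cdot,\tau)|\le\cE_1^*+\cE_2^* .
\]
Since $M(x,0)-\br x^+\to0$ as $|x|\to\infty$, Lemma~\ref{lem:steep}(ii) gives $\limsup_\tau S_\tau z(V\tau)\le\cE_1^*$. On the other hand, $M(V\tau,\tau)=\beta/\sqrt{2\pi}$ for all $\tau$. Hence $\beta/\sqrt{2\pi}\le2\cE_1^*+\cE_2^*$.
\end{proof}

\subsection{The Negative Binomial Approximation}

Theorem~\ref{th:main} does not say which of the two tests fails. For the closure of \cite{DBHT}, we show that an error in the mean or the variance persists in the draining experiment itself. Its equation for the mean of stage $k\ge2$ is
\begin{equation}\label{eq:NB}
\rho_k'=F(\rho_{k-1},\eta_{k-1})-F(\rho_k,\eta_k),\qquad
F=1-\sum_{i=0}^{s-1}\Big(1-\frac is\Big)P_i ,
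\end{equation}
where the $P_i$ are the negative binomial probabilities. The function $F$ is continuous on $D$, and $F(0,0)=0$. For $0<\rho<\eta$, we have $P_0=(\rho/\eta)^{\rho^2/(\eta-\rho)}$, and each $P_i/P_0$ is rational in $(\rho,\eta)$.

\begin{proposition}\label{prop:NB}
There is $\delta=\delta(s,\lambda)>0$ such that, for all large $N$, every solution of \eqref{eq:NB} with values in $D^N$ satisfies
\[
\sup_{k\le N,\ t_N\le t\le t_N+N^{2/3}}\big(|\rho_k(t)-\bE\sigma_k(t)|+|\eta_k(t)-\Var\sigma_k(t)|\big)\ge\delta .
\]
\end{proposition}
\begin{proof}
Suppose that the left side tends to zero along a sequence with $N\to\infty$. Put $p(x,\tau)=M_x(x,\tau)/\br$ and $H(p)=F(p\br,\,p\be+p(1-p)\br^2)$. Sum \eqref{eq:NB} over stages, integrate in time, and use Theorem~\ref{th:front}. This gives
\[
\br\int_{x_1}^{x_2}\big(p(x,\tau)-p(x,0)\big)\,dx=\int_0^\tau\big(H(p(x_1,r))-H(p(x_2,r))\big)\,dr .
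\]
Since $\br p_\tau=-\lambda p_x$ and $H(0)=0$, it follows that $H(p)=\lambda p$ on $(0,1)$.

Along this curve, $P_0$ is therefore a rational function of $p$. It is then also rational in $w=\eta/\rho=w_0-p\br$, where $w_0=\be/\br+\br>1$. However,
\[
\log P_0=-\frac{w_0-w}{w-1}\log w,\qquad
\frac{d}{dw}\log P_0=\frac{w_0-1}{(w-1)^2}\log w-\frac{w_0-w}{w(w-1)} .
\]
Thus $\log w$ would be rational on an interval, which is impossible.
\end{proof}

\section{General Closures with a Mixture Ansatz}
\label{sec:mix}

A simple way to introduce long-range correlation is to mix several short-range laws. A fixed number of components improves only the constants.

\begin{theorem}\label{th:mix}
Fix $s\ge1$, $0<\lambda<1$, and $m\ge1$. Suppose that $\nu_N$ is a convex combination of $m$ short-range sequences of laws, with weights that may depend on $N$. Then
\[
\liminf_{N\to\infty}\frac{\cE_1+\cE_2}{\sqrt N}\ge\frac{\beta}{17(m+1)^2}.
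\]
If, in addition, $\cE_1=O(\sqrt N)$ and $\cE_2=o(\sqrt N)$, then $\liminf_Ne_1\ge\br/(2m)$.
\end{theorem}
\begin{proof}
Pass to a subsequence that attains the lower limit in question. We may assume that $(\cE_1+\cE_2)/n\to E<\infty$, that the weights converge to $w_i$, and that \eqref{eq:restart} holds for the $i$-th component with a limit $z_i\in\cL$. Discard the components with $w_i=0$. As in the proof of Theorem~\ref{th:main}, there is a constant $b$ such that
\begin{equation}\label{eq:good}
\Big|b+\sum_iw_iS_\tau z_i(x)-M(x,\tau)\Big|\le E\qquad\text{for all }x\in\R,\ \tau\ge0 .
\end{equation}
Replace the $z_i$ by limits of $S_\tau z_i(V\tau+\cdot)-S_\tau z_i(V\tau)$ along a common sequence $\tau\to\infty$. Because $M$ travels at speed $V$, this preserves \eqref{eq:good} with a new constant $b$. By Lemma~\ref{lem:steep}(iii), the new $z_i$ are convex.

Let $a_i^\pm\ge0$ be the limiting slopes of $z_i$ at $\pm\infty$. From \eqref{eq:good} at $\tau=0$ we get $a_i^-=0$ and $\sum w_ia_i^+=\br$. Also $S_\tau z_i(x)-z_i(x)\to-\tau J(a_i^+)$ as $x\to\infty$. Hence $\tau|\sum w_iJ(a_i^+)-\lambda|\le2E$ for all $\tau$, so $\sum w_iJ(a_i^+)=J(\br)$. Strict concavity forces $a_i^+=\br$ for every $i$.

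Each $S_\tau z_i$ is now convex with slopes in $[0,\br]$, and Lemma~\ref{lem:steep}(i) applies to the interval $(\eps,\br-\eps)$ for every small $\eps>0$. Take limits along the front once more. Derivatives of convergent convex functions converge almost everywhere, so the new $z_i$ are convex with slopes in $\{0,\br\}$. Thus $h=b+\sum w_iz_i$ is piecewise linear with at most $m$ corners, and $|h-M(\cdot,0)|\le E$.

In the variable $\br x/\beta$, the function $h$ is affine on some subinterval of $[-1,1]$ of length $2/(m+1)$. Since $g''=\phi$, a second difference over this interval gives $4E\ge\beta\phi(1)/(m+1)^2$. The first claim follows from $\phi(1)>4/17$.

For the second claim, let $e_1\to e_1^*$. Since $\cE_2=o(n)$, the function $b+\sum w_iS_\tau z_i$ in the original inequality \eqref{eq:good} is also the limit of the scaled predicted contents. Its difference from $M$ is therefore $e_1^*$-Lipschitz in $x$. This property survives both limits, so $|h'-M_x(\cdot,0)|\le e_1^*$. The step function $h'$ rises from $0$ to $\br$ in at most $m$ jumps, one of which is at least $\br/m$. Since $M_x$ is continuous, $2e_1^*\ge\br/m$.
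\end{proof}

\section{Examples}
\label{sec:ex}

Let $\xi$ be a bounded or standard normal random variable. Consider the closure whose state is the elapsed time $t$. Its ansatz places a wall at $W=Vt+\xi\beta\sqrt{Vt}/\br$. The stages $k\le W$ are empty, and the others are independent with law $\pi_\lambda$. For $t\ge t_N$, it predicts the means $\br\Pr[\xi<\zeta_k(t)]$ and the contents $\beta\sqrt{Vt}\,\bE(\zeta_k(t)-\xi)^++O(1)$.

Given $W$, the restarted line is a shifted draining line. By \eqref{eq:content}, its mean content at time $r$ is $(\br(k-W^+)-\lambda r)^++O(\sqrt{1+r})$. Since $\sqrt{t_N+r}-\sqrt{t_N}\le\sqrt r$, Theorem~\ref{th:front} gives
\begin{equation}\label{eq:wall}
\begin{gathered}
\cE_2=O(N^{1/3}),\qquad
e_1\to\br\sup_\zeta\big|\Pr[\xi<\zeta]-\Phi(\zeta)\big|,\\
\cE_1/\sqrt N\to\beta\sup_\zeta\big|\bE(\zeta-\xi)^+-g(\zeta)\big| .
\end{gathered}
\end{equation}

\subsection{A Single Wall}

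The choice $\xi=0$ is the fluid limit, and its ansatz is a product law. By \eqref{eq:wall}, it has $e_1\to\br/2$ and $\cE_1\sim\Delta:=\beta\sqrt{N/2\pi}$. The last two bounds in Theorem~\ref{th:main} are one third of these errors.

The second inequality in \eqref{eq:main} can be an equality. Add to this ansatz independent occupancies of law $\pi_a$ at the stages $k\le N/2$, where $L(a)=\Delta/N$, and let the closure leave them in place. After the restart, the mean number of units leaving any one of these stages by time $N^{2/3}$ is at most $aN^{2/3}=O(N^{1/6})$. Hence $\cE_2=o(\sqrt N)$. The predicted contents near the front rise by $\Delta/2+o(1)$, so $\cE_1\sim\Delta/2$.

\subsection{Several Walls}

Let $\xi$ be uniform on the $m$ points $\Phi^{-1}((2i-1)/2m)$. Then $e_1\to\br/(2m)$, so the second bound of Theorem~\ref{th:mix} is attained.

For the first bound, divide $\R$ into $m$ intervals $I_i$ on which $\sqrt\phi$ has equal integrals. Let $\xi$ equal the conditional Gaussian mean $\xi_i$ of $I_i$ with probability $\int_{I_i}\phi$. For $\zeta\in I_i$, only this interval contributes to $g(\zeta)-\bE(\zeta-\xi)^+$. Let $x_i$ be the point of the closure of $I_i$ nearest to $0$. Then $|x-x_i|\sqrt{\phi(x)}\le\int_{I_i}\sqrt\phi$ on $I_i$, and so
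\[
\big|g(\zeta)-\bE(\zeta-\xi)^+\big|\le\int_{I_i}|x-\xi_i|\phi\le2\int_{I_i}|x-x_i|\phi\le2\Big(\int_{I_i}\sqrt\phi\Big)^2=O(m^{-2}).
\]
Thus the best asymptotic value of $(\cE_1+\cE_2)/\sqrt N$ with $m$ components is $\beta/m^2$, up to absolute constants.

\subsection{A Gaussian Wall}

For a standard normal $\xi$, \eqref{eq:wall} gives $e_1\to0$ and $\cE_1+\cE_2=o(\sqrt N)$. The restarted means are nondecreasing in $k$ and lie in $[0,\br]$. Their partial sums are within $o(\sqrt N)$ of the smooth convex profile in \eqref{eq:content}. Taking difference quotients over $\delta\sqrt N$ stages and letting $\delta\to0$ gives $e_2\to0$ as well. Finally,
\[
\Var_{\nu_N}\Big(\sum_{j\in I}\sigma_j\Big)\le\be|I|+C\min(|I|^2,N)\le C'\sqrt N\,|I| .
\]
Both conclusions of Theorem~\ref{th:main} therefore fail if $o(\sqrt N)$ is replaced by $O(\sqrt N)$ in Definition~\ref{def:short}.

\section{Conclusions}
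\label{sec:concl}

We have shown that the trailing front of a line of identical M/M/s queues has a Gaussian profile. After $k$ stages, its standard deviation is asymptotically $\sqrt{k(\be-\br)}/\br$ stages. For the parameters $s=3$ and $\lambda=0.6$ used in \cite{DBHT}, we have $\br\approx2.33$ and $\be\approx4.28$. The formula then gives about six stages at $k=100$, which is consistent with the modest discrepancy reported there.

No closure with a short-range ansatz describes both this front and the evolution of its own ansatz. Additional moments at each stage do not overcome the bounds of Theorem~\ref{th:main}. Mixtures of $m$ laws reduce the cumulative error by a factor of order $m^2$, and correlations of range $\sqrt N$ are needed to remove its leading term.

The results are asymptotic in $N$, and we do not know whether the constant $1/6$ is optimal. The examples establish sharpness only for the two tests considered here. Stage-dependent thresholds, and inputs that produce several colliding fronts, remain to be studied.

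\appendix
\section{Appendix}

For $f:\Z\to\R$, write $\|f\|_\theta^2=\sum_ie^{2\theta i}f(i)^2$.

\begin{proposition}\label{prop:sweep}
For each $i\ge i_0$, let $1\le m_i\le s$, and let $T_i$ replace the values of a function on $\{i,\dots,i+m_i-1\}$ by their average. Let $Tf$ be the pointwise limit of $f^{(l)}=T_l\cdots T_{i_0+1}T_{i_0}f$. There are $C,\theta_0>0$, depending only on $s$, such that
\[
\|Tf\|_\theta^2\le(1+C\theta^2)\|f\|_\theta^2\qquad\text{for }|\theta|\le\theta_0 .
\]
\end{proposition}
\begin{proof}
Assume that $\|f\|_\theta<\infty$ and $|\theta|\le1$, and put $w_j=e^{2\theta j}$. Consider the step $T_i$. Let $h_j$ be the values in its block before the step, and let $\bar h$ be their average. With sums over the block,
\[
m_i^2\bar h^2\le\Big(\sum w_jh_j^2\Big)\Big(\sum w_j^{-1}\Big),\qquad
\Big(\sum w_j\Big)\Big(\sum w_j^{-1}\Big)=\sum_{j,j'}\cosh(2\theta(j-j'))\le m_i^2\cosh(2\theta s).
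\]
The step therefore increases the squared norm by at most
\[
\Big(1-\frac1{\cosh(2\theta s)}\Big)\bar h^2\sum w_j\le C_0\theta^2w_i\bar h^2 .
\]
No later step changes coordinate $i$, so $\bar h=f^{(l)}(i)$ for all $l\ge i$. Summing over $i\le l$ gives
\[
\|f^{(l)}\|_\theta^2\le\|f\|_\theta^2+C_0\theta^2\|f^{(l)}\|_\theta^2 .
\]
The left side is finite, because only finitely many coordinates have changed. If $C_0\theta^2\le1/2$, it follows that $\|f^{(l)}\|_\theta^2\le(1+2C_0\theta^2)\|f\|_\theta^2$. Fatou's lemma completes the proof.
\end{proof}

\end{document}
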